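# An interior-point algorithm for symmetric conic optimization with one factorization per bit of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Primal-dual interior-point methods factorize a new matrix at every iteration. We show that one factorization suffices to halve the duality gap, and that for linear optimization this does not increase the order of the number of linear systems. Let $r$ be the order of the cone, and let $\rho$ be the largest ratio of dimension to order among its simple factors. From a strictly feasible solution with bounded proximity measure, our deterministic algorithm divides the gap by $2^L$ with $L$ factorizations and $\mathcal O(\min\{\sqrt{\rho r},r\}L)$ backsolves. For linear optimization this is $\mathcal O(\sqrt rL)$ backsolves. For any integer $1\le T\le r$, a randomized variant halves the gap with $\mathcal O(T+\rho r\log^2(2r)/T)$ backsolves arranged in only $\mathcal O(T)$ sequential rounds, both in expectation. On products of Lorentz cones of equal dimension, including the orthant of even order, the first bound is optimal among deterministic methods that halve the gap using only the factorization at the starting point.

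**Keywords** interior-point method · symmetric conic optimization · Euclidean Jordan algebra · Douglas–Rachford splitting · oracle complexity

**Mathematics Subject Classification** 90C51 · 90C25 · 90C60

## 1 Introduction

Symmetric conic optimization (SCO) contains linear optimization (LO), second-order conic optimization (SOCO) and semidefinite optimization (SDO). Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ with inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, and let $\mathcal K$ be its cone of squares, see the Appendix. We call $r$ the order of $\mathcal K$. Given a surjective linear map $A:\mathcal J\to\mathbb R^m$, we consider

$$
(P)\ \ \min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad
(D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.
$$

The short-step interior-point methods (IPMs) of Nesterov and Todd [18], see also Schmieta and Alizadeh [19], divide the duality gap by $2^L$ in $\mathcal O(\sqrt rL)$ iterations. Mohammad-Nezhad and Terlaky [15] extended the Dikin-type method of Jansen et al. [8] to SCO. It needs $\mathcal O(\tau rL)$ iterations from a starting point with proximity measure $\tau$. These methods use $A$ only to split a vector into two orthogonal components. Each splitting requires a new factorization, which is usually far more expensive than the backsolve that follows it.

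Reusing a factorization is an old aim. With the partial updating of Karmarkar [10], the LO algorithms of Gonzaga [7] and Vaidya [21] need $\mathcal O(rL)$ rank-one updates, each of which can be implemented with a backsolve. Gondzio and Sobral [6] analyzed quasi-Newton steps, with worst-case bounds weaker than those for Newton steps. Lin et al. [13] applied operator splitting to barrier problems with a single factorization, at the price of a polynomial dependence on the inverse accuracy. Closest to our outer scheme, Xiong and Freund [23] rescale by the barrier Hessian at a central point and then run a first-order method. To our knowledge, no method for general LO has combined $\mathcal O(L)$ factorizations with $\mathcal O(\sqrt rL)$ backsolves.

A second question is how many systems must be solved one after another. Lee and Sidford [12] replaced $\sqrt r$ by $\sqrt{\operatorname{rank}A}$ for LO, up to logarithmic factors. Vladu [22] obtained the exponent $1/3$ for problems defined by M-matrices.

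In this paper, we address both questions. Let $\rho$ be the largest ratio of dimension to rank among the simple components of $\mathcal J$. Then $\rho=1$ for LO, $\rho=d/2$ for SOCO with largest cone dimension $d\ge2$, and $\rho=(r+1)/2$ for SDO with one block. For a strictly feasible start with $\tau=\mathcal O(1)$, we prove the following.

1. The gap is divided by $2^L$ with $L$ factorizations and $\mathcal O(\min\{\sqrt{\rho r},r\}L)$ backsolves. For LO, the remaining work is $\mathcal O(r^2L)$ operations (Theorem 1).
2. If $k$ right-hand sides may be submitted together, a randomized variant needs $L$ factorizations and $\mathcal O((1+\sqrt{\rho r/k}\,\log(2r))L)$ such rounds in expectation (Theorem 2 and Corollary 1). For LO, for example, $\mathcal O(r^{1/3}L\log(2r))$ rounds of $r^{1/3}$ backsolves suffice.
3. On a product of Lorentz cones of equal dimension, a deterministic method that halves the gap with the initial factorization, using $Q$ backsolves in $T$ rounds, must have $T=\Omega(r)$ or $TQ=\Omega(\rho r)$ (Theorem 3).

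Thus, when factorizations are rationed, the order of the cone does not determine the complexity. Halving the gap deterministically takes $\Theta(\sqrt r)$ backsolves for LO, and $\Theta(r)$ for SOCO with large cones.

We start from the Douglas–Rachford method [14], which gives the bound $\mathcal O(r)$ per halving. The improvement comes from a rule that retires every eigenvalue in which too much infeasibility has accumulated. The corresponding columns of the projector are computed once, and are then treated in an inner loop that does not use $A$. Each retirement lowers a potential, so there are few of them.

This counting argument resembles the removal of congested edges by Christiano et al. [1]. Learning part of a matrix to save products with it also appears in [9], and running two loops at different rates is akin to gradient sliding [11].

The rest of this paper is organized as follows. Section 2 fixes the cost model. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 treats simultaneous backsolves, and Section 6 gives the lower bound.

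## 2 The Newton system for SCO

For strictly feasible $x$ and $s$, the Nesterov–Todd scaling point $w$ satisfies $v=P(w)^{-1/2}x=P(w)^{1/2}s$. With $\bar A=AP(w)^{1/2}$, the scaled Newton system is

$$
\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=z. \tag{1}
$$

Path-following methods take $z=\mu v^{-1}-v$, and the Dikin-type method takes $z=-v^3/\|v^2\|_F$. In every case $d_x=\Pi z$, where $\Pi$ is the orthogonal projector onto $\mathcal L=\ker\bar A$.

A *factorization* is the formation and factorization of $\bar A\bar A^T$. A *backsolve* is one subsequent evaluation of $\Pi z$. A *round* is a group of backsolves whose right-hand sides are all known before the group starts. We assume exact real arithmetic, including spectral decompositions.

From now on we work in the scaled space, where the equality constraints read $x\in v+\mathcal L$ and $s\in v+\mathcal L^\perp$. Put

$$
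\Gamma=\|v\|_F^2,\qquad \lambda=\lambda_{\min}(v),\qquad N=\Gamma/\lambda^2,\qquad \mu=\Gamma/(8r).
$$

Here $\Gamma$ is the current gap. In terms of the proximity measure $\kappa(v^2)=\lambda_{\max}(v^2)/\lambda_{\min}(v^2)$ of [15], we have $r\le N\le r\kappa(v^2)$.

## 3 The algorithm

We describe one *phase*, during which $v$ and $\Pi$ are fixed.

### 3.1 Residual and duality gap

For arbitrary $x,s\in\mathcal J$, define the affine maps

$$
G(x,s)=x-v-\Pi(x+s-2v),\qquad g(x,s)=\langle v,x+s\rangle-\Gamma .
$$

Then $x-G\in v+\mathcal L$ and $s+G\in v+\mathcal L^\perp$. By orthogonality, the gap of this corrected pair is $\langle x-G,s+G\rangle=g$. Expanding gives

$$
g=\langle x,s\rangle+\langle G,x-s\rangle-\|G\|_F^2. \tag{2}
$$

All trial pairs will lie in the set

$$
\mathcal C_\mu=\{(x,s): x\succ0,\ s\succeq\mu x^{-1}\},
$$

which is convex by Lemma A.2. On this set $g\ge-\Gamma$. Every $z\in\mathcal J$ defines a pair in $\mathcal C_\mu$, namely

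$$
X(z)=\tfrac12\big((z^2+4\mu e)^{1/2}+z\big),\qquad S(z)=X(z)-z .
$$

Since $X(z)\circ S(z)=\mu e$, identity (2) for this pair becomes

$$
g+\|G\|_F^2=r\mu+\langle G,z\rangle. \tag{3}
$$

The Douglas–Rachford iteration for the $\mu$-center is $z:=z-G(X(z),S(z))$.

### 3.2 Retired eigenvalues and the inner loop

The algorithm maintains an idempotent $p$, initially zero. Let

$$
\mathcal J_0=\{z: p\circ z=0\},\qquad \mathcal W=\mathcal J_0^\perp,
$$

and write $G=G_0+G_1$ with $G_0\in\mathcal J_0$ and $G_1\in\mathcal W$. For LO, $p$ is the indicator vector of a set of coordinates, and $\mathcal W$ is their span.

We store $\Pi f$ for every $f$ in an orthonormal basis of $\mathcal W$. For any $f\in\mathcal J$,

$$
\langle f,G(x,s)\rangle=\langle f,x-v\rangle-\langle\Pi f,x+s-2v\rangle. \tag{4}
$$

Hence $G_1$ can be evaluated without a backsolve.

Given $u\in\mathcal J$, $\omega\in\mathcal W$ and an integer $\ell\ge1$, the procedure $\mathrm{Inner}(u,\omega,\ell)$ sets $\omega^0=\omega$ and computes

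$$
(x^i,s^i)=\big(X(u+\omega^i),S(u+\omega^i)\big),\qquad \omega^{i+1}=\omega^i-G_1(x^i,s^i)
$$

for $0\le i<\ell$. It returns the average of these $\ell$ pairs, and it makes no backsolve.

### 3.3 One phase of the algorithm

The phase is given in Algorithm 1. In the deterministic version, the trial pair is $\mathrm{Inner}(\theta,\omega,M)$.

> **Algorithm 1** One phase
>
> **Input** A strictly feasible solution, scaled to $(v,v)$
>
> **Parameters** Positive integers $T,M$ with $MT\ge256N$, and $h=\lambda T/16$
>
> Factorize $\bar A\bar A^T$. Set $\theta:=\omega:=p:=0$ and $\sigma:=0$.
>
> **repeat**
> 1. Extend the stored basis to the current $\mathcal W$, with one backsolve per new element.
> 2. Choose a trial pair $(x,s)\in\mathcal C_\mu$, and compute its residual $G$ with one backsolve.
> 3. Set $\eta:=\min\{1,h/\|G_0\|_2\}$, where $\eta=1$ if $G_0=0$.
> 4. Set $\theta:=\theta-\eta G_0$, $\ \omega:=\omega-\eta MG_1$, $\ \sigma:=\sigma+\eta$.
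> 5. Take a spectral decomposition $\theta=\sum_i\theta_if_i$ in the subalgebra $\mathcal J_0$. Retire each term with $|\theta_i|>h$: subtract $\theta_if_i$ from $\theta$, and add $f_i$ to $p$.
>
> **until** $\sigma\ge T$
>
> Let $(\bar x,\bar s)$ be the average of the trial pairs with weights $\eta/\sigma$, and let $\bar G$ be the corresponding average of the residuals.
>
> **Output** $x^+=\frac45(\bar x-\bar G)+\frac15v$ and $s^+=\frac45(\bar s+\bar G)+\frac15v$

At the start of every iteration we have $\theta\in\mathcal J_0$, $\|\theta\|_2\le h$ and $\omega\in\mathcal W$. An iteration with $\eta<1$ is called *damped*. At most $T$ iterations are undamped, and $\sigma\le2T$ throughout.

## 4 Complexity analysis

We use the potential

$$
\Phi(\theta,\omega)=\frac12\|\theta\|_F^2+\frac1{2M}\|\omega\|_F^2 .
$$

A trial pair has *margin* $\pi\ge0$ if

$$
g+\pi+\Phi(\theta-G_0,\omega-MG_1)\le2r\mu+\Phi(\theta,\omega). \tag{5}
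$$

The first lemma shows that the inner loop provides a margin.

**Lemma 1** *The pair returned by $\mathrm{Inner}(u,\omega,\ell)$ lies in $\mathcal C_\mu$. Its residual satisfies $\omega^\ell=\omega-\ell G_1$ and*

$$
g+\tfrac12\|G\|_F^2+\tfrac12\|G_0\|_F^2-\langle u,G\rangle\le r\mu+\frac{\|\omega\|_F^2-\|\omega^\ell\|_F^2}{2\ell}. \tag{6}
$$

*In particular, the deterministic trial pair has margin $\frac12\|G\|_F^2$.*

*Proof* Let $G^i$ be the residual of $(x^i,s^i)$. Since $\omega^i\in\mathcal W$,

$$
\langle G^i,\omega^i\rangle=\tfrac12\big(\|\omega^i\|_F^2-\|\omega^{i+1}\|_F^2+\|G^i_1\|_F^2\big).
$$

Insert this into (3) with $z=u+\omega^i$, and use

$$
\|G^i\|_F^2-\tfrac12\|G_1^i\|_F^2=\tfrac12\|G^i\|_F^2+\tfrac12\|G^i_0\|_F^2 .
$$

Averaging over $i$ gives (6), because $g$ and $G$ are affine and the squared norm is convex. The other two properties follow from convexity of $\mathcal C_\mu$ and from summing the updates. For $u=\theta$ and $\ell=M$ we have $\langle u,G\rangle=\langle\theta,G_0\rangle$, so (6) implies (5) with the stated margin. □

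The next lemma applies to any choice of trial pairs. We index the iterations by $t$.

**Lemma 2** *Suppose that the trial pairs have margins $\pi_t\ge0$. Then, after every iteration,*

$$
\Phi(\theta,\omega)+\tfrac12h^2\operatorname{tr}p+\sum_t\eta_t\pi_t\le2\Gamma\sigma\le4\Gamma T. \tag{7}
$$

*On termination, $(x^+,s^+)$ is strictly feasible, its gap is at most $2\Gamma/5$, and its value of $N$ is at most $5r$.*

*Proof* By (5) and convexity of $\Phi$, Step 4 raises $\Phi$ by at most $\eta_t(2r\mu-g_t-\pi_t)$. In Step 5, each retired term lowers $\Phi$ by more than $h^2/2$ and raises $\operatorname{tr}p$ by one. Therefore

$$
\Phi+\tfrac12h^2\operatorname{tr}p+\sum_t\eta_t\pi_t+\sum_t\eta_tg_t\le2r\mu\sigma=\tfrac14\Gamma\sigma .
$$

Since $g_t\ge-\Gamma$, this proves (7). It also gives $g(\bar x,\bar s)\le\Gamma/4$.

Let $\varphi$ be the sum of all retired terms. On termination,

$$
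\sigma\bar G=-(\theta+\varphi)-\omega/M .
$$

The retired terms and the spectral terms of the final $\theta$ belong to mutually orthogonal idempotents. Their coefficients are at most $2h$ in absolute value, because Step 4 changes $\theta$ by at most $h$ in the spectral norm. Thus $\|\theta+\varphi\|_2\le2h$. By (7), $\|\omega\|_F^2\le4M\Gamma\sigma$. Using $\sigma\ge T$ and $MT\ge256N$, we get

$$
\|\bar G\|_2\le\frac{2h}T+2\sqrt{\frac{\Gamma}{MT}}\le\frac\lambda8+\frac\lambda8=\frac\lambda4 .
$$

Hence $v\pm4\bar G\succeq0$, so that $x^+\succeq\frac45\bar x$ and $s^+\succeq\frac45\bar s$. By Lemma A.2, both points are interior, and the new scaled point $v_+$ satisfies

$$
\lambda_{\min}(v_+^2)\ge\frac{16}{25}\mu=\frac{2\Gamma}{25r}.
$$

The output satisfies the equality constraints by Section 3.1. Its gap is $\frac45g(\bar x,\bar s)+\frac15\Gamma\le\frac25\Gamma$. Dividing the last two bounds gives the bound $5r$. □

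**Theorem 1** *Let a strictly feasible solution with $\kappa(v^2)\le\tau$ be given, and let $L$ be a positive integer. Run $L$ deterministic phases, each with*

$$
T=\min\big\{\lceil64\sqrt{\rho N}\rceil,\ \lfloor2048N\rfloor+1\big\},\qquad M=\lceil256N/T\rceil .
$$

*The result is strictly feasible, and its gap is at most $2^{-L}$ times the initial gap. The algorithm makes $L$ factorizations and*

$$
\mathcal O\big(\min\{\sqrt{\rho\tau r},\tau r\}+\min\{\sqrt{\rho r},r\}L\big)
$$

*backsolves. It takes $\mathcal O(\tau r+rL)$ inner steps. For LO, all work other than factorizations and backsolves amounts to $\mathcal O(\tau^2r^2+r^2L)$ arithmetic operations and square roots.*

*Proof* By Lemma 1, a damped iteration has

$$
\eta_t\pi_t\ge\frac h{\|G_0\|_2}\cdot\frac12\|G_0\|_2^2>\frac{h^2}2 .
$$

If $D$ is the number of damped iterations so far, (7) gives

$$
\operatorname{tr}p+D\le8\Gamma T/h^2=2048N/T. \tag{8}
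$$

Thus the phase terminates. By Lemma A.1, $\dim\mathcal W\le2\rho\operatorname{tr}p$. The number of backsolves is therefore at most

$$
T+D+2\rho\operatorname{tr}p\le T+2\rho\lfloor2048N/T\rfloor\le2T,
$$

where the last inequality holds for both possible values of $T$. There are at most $2TM=\mathcal O(N)$ inner steps.

For LO, the numbers $T$, $M$ and $\dim\mathcal W$ are $\mathcal O(\sqrt N)$. During an inner loop, the coordinates outside $\mathcal W$ are constant. Their contribution to (4) is computed once, in $\mathcal O(r\sqrt N)$ operations. Each inner step then costs $\mathcal O(N)$ operations. Hence an iteration costs $\mathcal O(N^{3/2})$, and a phase costs $\mathcal O(N^2)$.

Finally, $N\le\tau r$ in the first phase. By Lemma 2, $N\le5r$ in all later phases, and every phase at least halves the gap. □

## 5 Simultaneous backsolves

By (8), a small $T$ permits about $N/T$ damped iterations, and these are sequential. We now suppress them by anticipating large eigenvalues of the residual. By (4), one backsolve with a random vector $\xi$ lets us evaluate $\langle\xi,G\rangle$ at a pair that is chosen later. We use such values in stochastic mirror descent. The auxiliary sequence in its analysis is taken from Nemirovski et al. [16].

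**Lemma 3** *There is an explicit, finitely supported random vector $\xi\in\mathcal J$ such that $\|\xi\|_2^2\le4\rho$ and $\mathbb E[\langle\xi,z\rangle\xi]=z$ for all $z\in\mathcal J$.*

*Proof* Fix a Jordan frame and an orthonormal basis of $\mathcal J$ whose elements lie in the Peirce spaces $\mathcal J_{ij}$. By Lemma A.1, each index occurs in at most $2\rho-1$ basis elements. Greedy coloring splits the basis into $\chi\le4\rho$ classes, within each of which no two elements share an index.

Choose a class uniformly at random. Let $\xi$ be $\sqrt\chi$ times the sum of its elements with independent uniform signs. Its covariance is the identity. The summands have unit Frobenius norm and lie in subalgebras that annihilate each other. Hence $\|\xi\|_2\le\sqrt\chi$. □

For LO, $\xi$ is a vector of random signs. Given an integer $1\le T\le r$, put

$$
R=\frac{4\Gamma}h,\qquad \Lambda=\ln(2^{19}N),\qquad \alpha=\frac1{160\rho R\Lambda},
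$$

$$
q=\Big\lceil\frac{1600\rho R^2\Lambda^2}{r\mu}\Big\rceil,\qquad \ell=\Big\lceil\frac{256N}{qT}\Big\rceil,\qquad M=q\ell .
$$

Note that $R^2/(r\mu)=2^{15}N/T^2$. Let $F(y)=\ln(r^{-1}\operatorname{tr}\cosh y)$, see Lemma A.3.

> **Algorithm 2** Randomized trial pair
>
> Draw independent copies $\xi^1,\dots,\xi^q$ of $\xi$, and compute all $\Pi\xi^j$ in one round.
>
> Set $y^0:=0$ and $\omega_0:=\omega$.
>
> **for** $j=1,\dots,q$
> 1. Set $\psi^j:=-R\nabla F(y^{j-1})$.
> 2. Run $\mathrm{Inner}(\theta+\psi^j,\omega_{j-1},\ell)$. Let $\omega_j$ be its final iterate, and let $G^j$ denote the residual of the returned pair.
> 3. Compute $\widehat G^j:=\langle\xi^j,G^j\rangle\xi^j$ by (4), and set $y^j:=y^{j-1}+\alpha\widehat G^j$.
>
> **Output** The average of the $q$ returned pairs

The next lemma gives a margin that is linear in the residual.

**Lemma 4** *If $\Phi(\theta,\omega)\le2\Gamma T$, then the output of Algorithm 2 has margin $R\|G_0\|_2$ with probability at least $1/2$.*

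*Proof* Put $V_j=\sum_{i\le j}\|G^i\|_F^2$, $V=V_q$ and $B=qr\mu$. Averaging (6) over the $q$ calls gives

$$
\frac1q\sum_j\Big(g^j+\tfrac12\|G^j\|_F^2+\tfrac12\|G_0^j\|_F^2-\langle\theta+\psi^j,G^j\rangle\Big)
\le r\mu+\frac{\|\omega\|_F^2-\|\omega-MG_1\|_F^2}{2M}. \tag{9}
$$

By Lemma A.1, $\|G_0\|_2\le\|G\|_2$. In view of (9) and convexity, it therefore suffices to show that

$$
R\Big\|\sum_jG^j\Big\|_2+\sum_j\langle\psi^j,G^j\rangle\le\frac V2+B \tag{10}
$$

holds with probability at least $1/2$.

We first bound $V$ for every outcome. By Lemma A.3, $\|\psi^j\|_F\le R$, and so

$$
\langle\theta+\psi^j,G^j\rangle\le\tfrac14\|G^j\|_F^2+2\|\theta\|_F^2+2R^2 .
$$

With $g^j\ge-\Gamma$, inequality (9) yields $V/(4q)\le2\Gamma+4\Phi+2R^2$. As $T\le N$,

$$
1+V/B\le65+256T+2^{18}N/T^2\le2^{19}N=\exp(\Lambda). \tag{11}
$$

Next, summing the quadratic upper bound of Lemma A.3 along $y^0,\dots,y^q$ gives

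$$
\|y^q\|_2-\Lambda\le F(y^q)\le-\frac\alpha R\sum_j\langle\psi^j,\widehat G^j\rangle+\frac{\alpha^2}2\sum_j\|\widehat G^j\|_2^2 .
$$

Let $E^j=G^j-\widehat G^j$. The same inequality holds for the sequences $E^j$, $\tilde y^j=\alpha\sum_{i\le j}E^i$ and $\tilde\psi^j=-R\nabla F(\tilde y^{j-1})$. Add the two inequalities and multiply by $R/\alpha$. This bounds the left side of (10) by

$$
\frac{2R\Lambda}\alpha+\frac{\alpha R}2\sum_jY_j+\sum_jZ_j, \tag{12}
$$

where $Y_j=\|\widehat G^j\|_2^2+\|E^j\|_2^2$ and $Z_j=\langle\psi^j-\tilde\psi^j,E^j\rangle$.

The vectors $G^j$, $\psi^j$ and $\tilde\psi^j$ are determined by $\xi^1,\dots,\xi^{j-1}$. Let $\mathbb E_j$ be the expectation conditional on these samples. Lemma 3 gives

$$
\mathbb E_jE^j=0,\qquad \mathbb E_j\|\widehat G^j\|_2^2\le4\rho\|G^j\|_F^2,\qquad \mathbb E_j\|E^j\|_2^2\le16\rho\|G^j\|_F^2 .
$$

Also $|Z_j|\le2R\|E^j\|_2$ by Lemma A.3. Consequently,

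$$
\mathbb E_jY_j\le20\rho\|G^j\|_F^2,\qquad \mathbb E_jZ_j=0,\qquad \mathbb E_jZ_j^2\le64\rho R^2\|G^j\|_F^2 .
$$

Since $V_j$ does not depend on $\xi^j$, (11) implies

$$
\mathbb E\sum_j\frac{Y_j}{B+V_j}\le20\rho\,\mathbb E\sum_j\frac{V_j-V_{j-1}}{B+V_j}\le20\rho\,\mathbb E\ln(1+V/B)\le20\rho\Lambda .
$$

By Markov's inequality, $\sum_jY_j\le80\rho\Lambda(B+V)$ with probability at least $3/4$.

The Dubins–Savage inequality [4] states that, for square-integrable martingale differences $Z_j$ and constants $\beta,\gamma>0$,

$$
\Pr\Big[\sum_jZ_j\ge\beta+\gamma\sum_j\mathbb E_jZ_j^2\Big]\le\frac1{1+\beta\gamma}.
$$

Take $\beta=768\rho R^2$ and $\gamma=1/(256\rho R^2)$. Then $\sum_jZ_j\le768\rho R^2+V/4$ with probability at least $3/4$.

If both events occur, then (12) is at most

$$
320\rho R^2\Lambda^2+\frac{B+V}4+768\rho R^2+\frac V4\le\frac V2+B,
$$

because $B\ge1600\rho R^2\Lambda^2$. This proves (10). □

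Condition (5) can be checked once $G$ is known. In the *randomized phase*, Step 2 repeats Algorithm 2 and the backsolve for $G$ until the pair has margin $R\|G_0\|_2$.

**Theorem 2** *Let a strictly feasible solution and an integer $1\le T\le r$ be given. The randomized phase terminates with probability one, and its output always has the properties in Lemma 2. It makes one factorization. In expectation, it makes at most $8T$ rounds, containing*

$$
\mathcal O\big(T+\rho N\log^2(2N)/T\big)
$$

*backsolves in total. The expected number of inner steps is $\mathcal O(\rho N\log^2(2N))$.*

*Proof* Every iteration starts with $\sigma<T$. Thus (7) gives the hypothesis of Lemma 4, and an iteration needs at most two attempts in conditional expectation.

A damped iteration has $\eta_t\pi_t=Rh=4\Gamma$. By (7), at most $T$ iterations are damped. Hence there are at most $2T$ iterations, and at most $4T$ attempts in expectation.

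An attempt takes two rounds, $q+1$ backsolves and $M\le q+256N/T$ inner steps. The backsolves of Step 1 can join the first round of the iteration. By (7) and Lemma A.1, there are at most $4096\rho N/T$ of these in total. Since $q=\mathcal O(1+\rho N\Lambda^2/T^2)$, the bounds follow. □

**Corollary 1** *Suppose that the starting point is strictly feasible with $\kappa(v^2)=\mathcal O(1)$, and that a round may contain at most $k\ge1$ backsolves. Then the gap can be divided by $2^L$ with $L$ factorizations and an expected number of rounds*

$$
\mathcal O\big((1+\sqrt{\rho r/k}\,\log(2r))L\big).
$$

*Proof* Every phase has $N=\mathcal O(r)$. Let $T=\lceil\sqrt{\rho r/k}\ln(2r)\rceil$. If $T\le r$, apply Theorem 2 and split its rounds into groups of at most $k$. A phase then takes $\mathcal O(T+\rho r\log^2(2r)/(Tk))=\mathcal O(T)$ rounds in expectation. If $T>r$, use Theorem 1. □

## 6 A lower bound

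We now consider deterministic methods that start from the central pair $x=s=e$ and access $\mathcal L$ only through the projector $\Pi$ at that pair. Their other computations are unrestricted. The proof uses a resisting oracle in the manner of Nemirovsky [17]; see [3] for recent bounds of this type for linear systems.

**Theorem 3** *Let $\mathcal K$ be a product of $r/2$ Lorentz cones of dimension $d\ge2$, so that $\rho=d/2$. Suppose that such a method finds a feasible pair with at most half the initial gap for every $\mathcal L$, using at most $Q$ backsolves in at most $T$ rounds, where $1\le T\le Q$. Then*

$$
T>r/1024\qquad\text{or}\qquad TQ>\rho r/4096 .
$$

*In particular, $Q=\Omega(\min\{\sqrt{\rho r},r\})$. The case $d=2$ is LO.*

*Proof* Put $n=r/2$. Each of the $n$ blocks consists of a scalar head and a tail in $\mathbb R^{d-1}$. We use the Euclidean inner product, which is half the trace inner product. The primal objective is then the sum of the heads, and the initial gap is $n$.

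Let $\nu=T+1$ and $k=\lceil(Q+T+2)/(d-1)\rceil$, and suppose that $k\nu\le n/128$. Divide the blocks into groups I, II and III of sizes $k$, $k$ and $n'=n-2k$. Let $f$ be the unit vector with equal positive entries in the heads of group III and zeros elsewhere. Take orthonormal vectors $a_1,\dots,a_\nu$ in the tails of group I and $b_1,\dots,b_\nu$ in the tails of group II, and define

$$
z_0=\sqrt2f+a_1+b_1,\qquad z_i=b_i-a_i+a_{i+1}+b_{i+1}\ \ (1\le i<\nu),\qquad z_\nu=b_\nu-a_\nu .
$$

These vectors are mutually orthogonal. Let $\mathcal L$ be spanned by them and by the head coordinates of group II.

In round $t$, choose $a_t$ and $b_t$ orthogonal to their predecessors and to all right-hand sides submitted so far. The right-hand sides of this round will then be orthogonal to every $z_i$ with $i\ge t$. Their projections involve only $z_0,\dots,z_{t-1}$ and the heads of group II, so they are already determined. When the method outputs $x$, choose the remaining vectors in the same way and also orthogonal to $x$. All choices are possible, since $k(d-1)\ge Q+T+2$.

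We have $\sum_iz_i=\sqrt2f+2\sum_ib_i$. Take the point $e-\sqrt{n'/2}\sum_iz_i$, and replace each head of group II by the norm of its tail. The result is feasible, and its heads in group III vanish. By the Cauchy–Schwarz inequality, its objective value is at most $k+\sqrt{2k\nu n}\le k+n/8$.

On the other hand, the output has the form $x=e-\sum_it_iz_i$, apart from the heads of group II. Orthogonality to $a_\nu$ and $b_\nu$ forces $t_\nu=0$. Feasibility in group I gives

$$
\sum_{i=1}^\nu(t_{i-1}-t_i)^2\le k,
$$

and thus $t_0\le\sqrt{k\nu}$. The heads of group III alone sum to $n'-\sqrt{2n'}\,t_0\ge n-2k-n/8$. Since $k\le n/256$, the objective value of $x$ exceeds the optimum by more than $n/2$. This is a contradiction.

Hence $k\nu>r/256$. With $\nu\le2T$ and $k\le1+4Q/\rho$, we obtain $T+4TQ/\rho>r/512$. This gives the alternative, and the bound on $Q$ follows from $T\le Q$. □

## 7 Conclusions

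One factorization suffices to halve the duality gap of an SCO problem and to restore centrality. For LO it needs to be followed by only $\mathcal O(\sqrt r)$ backsolves from a well-centered point. With random right-hand sides, the number of sequential rounds can be reduced to $\mathcal O(T)$ for any $T\le\sqrt r$, at a cost of about $r/T$ backsolves in total.

The results have three limitations. Theorem 3 covers only deterministic methods with a single factorization, so it does not show that Theorem 2 is optimal. The rounds measure access to the constraints and not parallel time, because the inner steps are sequential. Finally, the gain arises when a factorization is much more expensive than a backsolve, and we do not improve the bounds for dense LO based on fast matrix multiplication [2]. The constants have not been optimized, and the algorithms have not been tested numerically.

## Appendix

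### A Euclidean Jordan algebras

We use the following standard facts from [5]. Every $z\in\mathcal J$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_if_i$ in a Jordan frame. Functions of $z$ are defined through its eigenvalues. We write $\|z\|_F$ and $\|z\|_2$ for the Euclidean norm and the maximum norm of the eigenvalue vector, and $x\succeq z$ for $x-z\in\mathcal K$. For $u\succ0$, the quadratic representation $P(u)$ is an automorphism of $\mathcal K$, and $(P(u)x)^{-1}=P(u)^{-1}x^{-1}$.

A frame induces the orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$, where $\mathcal J_{ii}=\mathbb Rf_i$. Multiplication by $\sum_i\lambda_if_i$ acts on $\mathcal J_{ij}$ as the scalar $(\lambda_i+\lambda_j)/2$. The space $\mathcal J_{ij}$ is zero if $f_i$ and $f_j$ lie in different simple components. Within one simple component, all $\mathcal J_{ij}$ with $i\ne j$ have the same dimension.

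**Lemma A.1** *The Peirce spaces involving a given index have total dimension at most $2\rho-1$. For an idempotent $p$, the space $\mathcal J_0=\{z:p\circ z=0\}$ is a subalgebra of codimension at most $2\rho\operatorname{tr}p$. Orthogonal projection onto $\mathcal J_0$ does not increase $\|\cdot\|_2$.*

*Proof* A simple component of rank $r'$ with off-diagonal Peirce dimension $\delta$ has dimension $n'=r'+\delta r'(r'-1)/2$. Each of its indices accounts for dimension $1+\delta(r'-1)=2n'/r'-1$.

In a frame for $p$, the subalgebra $\mathcal J_0$ is the sum of the Peirce spaces that avoid the $\operatorname{tr}p$ indices of $p$. This gives the codimension. The projection onto $\mathcal J_0$ is $P(e-p)$, which preserves $\succeq$ and maps $e$ to $e-p$. □

**Lemma A.2** *The set $\mathcal C_\mu$ is convex. If $(x,s)\in\mathcal C_\mu$, $t>0$, $x'\succeq tx$ and $s'\succeq ts$, then $(x',s')\in\mathcal C_{t^2\mu}$. An interior pair lies in $\mathcal C_\mu$ if and only if its scaled point satisfies $\lambda_{\min}(v^2)\ge\mu$.*

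*Proof* For $x\succ0$ and $\tilde z=P(x^{-1/2})z$, we have $(x+tz)^{-1}=P(x^{-1/2})(e+t\tilde z)^{-1}$. At $t=0$ the first derivative is $-P(x^{-1/2})\tilde z$, and the second is $2P(x^{-1/2})\tilde z^2\succeq0$. Thus inversion reverses order and is convex with respect to $\mathcal K$. This proves the first two claims.

The relation $s\succeq\mu x^{-1}$ is invariant under scaling. It is therefore equivalent to $v\succeq\mu v^{-1}$, which proves the last claim. □

**Lemma A.3** *The function $F(y)=\ln(r^{-1}\operatorname{tr}\cosh y)$ satisfies $F(0)=0$ and $F(y)\ge\|y\|_2-\ln(2r)$. Moreover, for all $y,z\in\mathcal J$,*

$$
|\langle\nabla F(y),z\rangle|\le\|z\|_2,\qquad F(y+z)\le F(y)+\langle\nabla F(y),z\rangle+\tfrac12\|z\|_2^2 .
$$

*Proof* The first two claims are immediate. The eigenvalues of $\nabla F(y)=\sinh y/\operatorname{tr}\cosh y$ have absolute sum at most one. Together with $|\langle f_i,z\rangle|\le\|z\|_2$, this gives the third claim.

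Let $z_{ij}$ be the Peirce components of $z$ in a frame of $y$. The derivative of $\sinh y$ in direction $z$ multiplies $z_{ij}$ by the divided difference of $\sinh$ at $\lambda_i,\lambda_j$, see [20]. By convexity of $\cosh$, this divided difference is at most $(\cosh\lambda_i+\cosh\lambda_j)/2$. Hence

$$
\nabla^2F(y)[z,z]\le\frac{\langle z,(\cosh y)\circ z\rangle}{\operatorname{tr}\cosh y}=\frac{\langle\cosh y,z^2\rangle}{\operatorname{tr}\cosh y}\le\|z\|_2^2 .
$$

Taylor's formula completes the proof. □
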